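# A Lower Bound on What Scheduling Can Do for Transmission Risk in Single-Server Facilities with Returning Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Doroudi, Delasay and Wickeham measure transmission risk in a queue by $R_0^{\mathsf{sys}}$, the mean number of infections caused in one visit, and show that priority scheduling can lower it. We ask how far such gains can go when customers return and keep their types. The growth of an outbreak is then governed by the spectral radius $\Lambda$ of a next-generation operator. We consider a stable M/G/1 queue with finite service variance and a concave dose-response function. When types determine service requirements, we prove that no policy, even one that knows the future, lowers $\Lambda$ by more than a factor of 16 relative to preemptive last-come-first-served (PLCFS). When requirements are hidden from the scheduler and exponential within each type, the factor is 4. These constants cannot be reduced below $3\sqrt3$ and $3\sqrt3/4$. In both settings, with the distributions fixed and the load tending to one, gaining an unbounded factor over PLCFS in $R_0^{\mathsf{sys}}$ forces the loss of an unbounded factor in $\Lambda$. For finitely many types, hidden exponential requirements and exponential dose-response, we find the exact heavy-traffic minimum of both metrics.

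**Key words:** Disease spread, Service systems, Scheduling, Next-generation operator, Lower bounds

## 1. Introduction

A service facility that wants to reduce disease transmission can admit fewer customers, serve them faster, or change the order in which it serves them. The last option is attractive because it turns nobody away and needs no new capacity. Kang et al. (2021) showed that it can work. In their example, giving preemptive priority to high-risk customers lowers $R_0^{\mathsf{sys}}$ from 2, its value under first-come-first-served (FCFS) scheduling, to 1.782. They call this outcome a "free lunch."

Their metric follows an infection for one generation. Consider, however, a grocery store whose customers come back. A shopper who has low priority today will have low priority next week, and a shopper with a large household will again have a full cart. A policy that makes such customers wait exposes them to infection on one visit and lets them pass it on during the next. Transmission then concentrates in one part of the population, and an outbreak can grow faster even though the average visit is safer. The relevant growth factor, which we call $\Lambda$, is at least $R_0^{\mathsf{sys}}$. In the example above, priority raises $\Lambda$ from 2 to more than 2.26.

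One might hope that a better use of customer information would give large reductions in $\Lambda$. Our main result limits this hope for an M/G/1 queue with finite service variance and concave dose-response. PLCFS, which ignores types altogether, is within an absolute constant factor of the best possible $\Lambda$. The factor is 16 when types determine service requirements, and 4 when requirements are hidden and exponential within each type. It does not depend on the load, the type distribution, or the dose-response function.

The proof starts from the fact that no policy can avoid a certain backlog of work. A backlog causes no infections if one customer holds all of it, so we must show that it is shared by *distinct* customers. We do this with a correlation inequality for Poisson processes that loses no constant factor.

We define $\Lambda$ in Section 3. In Section 4 we compute it under PLCFS and prove the lower bound (Proposition 4). We then study three interventions in heavy traffic. The priority rule of Kang et al. can lower $R_0^{\mathsf{sys}}$ and raise $\Lambda$ by arbitrarily large factors at once (Section 5.1). Under the assumptions of the lower bound, all policies face a trade-off between the two metrics (Section 5.2). In the fully exponential model with finitely many types, we find the exact limiting minimum of each metric (Section 5.3).

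## 2. Literature Review

Queueing work on transmission inside a facility has mostly evaluated risk during a single visit. Perlman and Yechiali (2020) use the mean number of pairs present. Hassin et al. (2023) study customers whose joining decisions depend on how many others they meet. Palomo and Pender (2021) analyze overlap times in the infinite-server queue. Newman and Pender (2026) derive infection probabilities and moments of the number of infections in FCFS queues. In epidemiology, Diekmann et al. (1990) identified the reproduction number of a heterogeneous population as the spectral radius of a next-generation operator. Our $\Lambda$ applies their definition to a queue.

Several of our tools have precedents. The extremal role of last-come-first-served for convex and concave functions of delay is classical (Vasicek 1977). Bounding all policies through the workloads of subsets of customers is the achievable-region method (Coffman and Mitrani 1980, Federgruen and Groenevelt 1988). The proof of Proposition 2 adapts an interpolation by thinning and Poisson superposition, which Johnson (2007) and Daly (2016) used to compare counts with Poisson variables. The index rule of Section 5.3 is a $c\mu$ rule (Buyukkoc et al. 1985), and is a concave-cost counterpart of the boosted arrival times of Yu and Scully (2024).

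The closest work is that of Kang et al. (2021), whose transmission model we adopt. They observe that exponential thresholds favor serving new arrivals first, and they note that $R_0^{\mathsf{sys}}$ is an open-loop metric. They evaluate particular policies, whereas we close the loop and bound performance over a whole class of policies. We know of no earlier bound of this kind for $\Lambda$.

## 3. Modeling Disease Transmission among Returning Customers

Customers arrive as a Poisson process of rate $\lambda$ to a server of unit speed. Customer $i$ has a *type* $X_i$ and a service requirement $S_i>0$. These pairs are independent copies of $(X,S)$ and are independent of the arrival times. We write $m(x)=\mathbb E[S\mid X=x]$, and assume throughout that $\rho=\lambda\mathbb E[S]<1$ and $\mathbb E[S^2]<\infty$. For functions of the type, let $\langle g,k\rangle=\mathbb E[g(X)k(X)]$ and $\|g\|^2=\langle g,g\rangle$.

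A policy may preempt without loss of work, share the server, idle, and randomize. It does not know who is infectious. The input and the schedule are jointly stationary, and customers leave when they have been served in full.

Let $\mathcal N$ be the set of customers present at time 0. For a customer $i$ who arrived before time 0, let $A_i$ be the time since arrival, which we call the *age*. Let $Y_i$ be the remaining requirement, with $Y_i=0$ if $i\notin\mathcal N$.

We call a policy **admissible** if there is a $\sigma$-field with two properties. First, it determines $\mathcal N$ and the types and ages of its members. Second, conditionally on it, the $Y_i$ for $i\in\mathcal N$ are independent, and each is stochastically no larger than a fresh requirement of type $X_i$. There are two main cases.

* **(D) Types determine requirements**, so that $S=m(X)$. Every policy is admissible, including policies that know the future: take the $\sigma$-field of all events.
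* **(M) Requirements are exponential given the type.** Policies that learn a requirement only when it is completed are admissible, by memorylessness. This case includes the two-class M/M/1 model of Kang et al.

More generally, policies that learn requirements only on completion are admissible if the requirements of each type are new-better-than-used.

An infectious customer infects a susceptible one with probability $F(t)$ when their sojourns overlap for time $t$. We assume that $F$ is a concave distribution function on $[0,\infty)$ with $F(0)=0$. This covers the exponential model $F(t)=1-e^{-\alpha t}$ and its hyperexponential extension. Such an $F$ has a nonincreasing density $f$, so there is a measure $\xi$ on $(0,\infty)$ with

$$f(a)=\xi([a,\infty)),\qquad F(t)=\int\min(t,s)\,\xi(ds).\tag{1}$$

### 3.1 $R_0^{\mathsf{sys}}$ and the closed-loop metric $\Lambda$

Let $\mathbb E^0$ denote expectation for a typical arriving customer, labeled 0. Let $T_0$ be this customer's sojourn time and $O_{0j}$ its overlap with customer $j$. For $g,k\ge0$, define

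$$Q(g,k)=\mathbb E^0\Big[g(X_0)\sum_{j\ne0}k(X_j)F(O_{0j})\Big].$$

Define $Q^{\mathbf B}(g,k)$ in the same way, summing only over customers who arrived before customer 0. During an overlap, the smaller of the two ages runs from 0 to the length of the overlap. Campbell's formula (Baccelli and Brémaud 2003) therefore gives

$$\lambda Q(g,k)=\mathbb E\sum_{\substack{i,j\in\mathcal N\\ i\ne j}}g(X_i)k(X_j)f\big(\min(A_i,A_j)\big).\tag{2}$$

The terms with $A_i<A_j$ contribute $\lambda Q^{\mathbf B}(g,k)$, so

$$Q(g,k)=Q^{\mathbf B}(g,k)+Q^{\mathbf B}(k,g).\tag{3}$$

The two metrics are

$$R_0^{\mathsf{sys}}=Q(1,1),\qquad \Lambda=\sup\{Q(g,k):\ g,k\ge0,\ \|g\|=\|k\|=1\}.$$

When $\Lambda$ is finite, $Q(g,k)=\langle g,Kk\rangle$ for a self-adjoint, positivity-preserving operator $K$. Then $\Lambda$ is both the norm and the spectral radius of $K$.

To interpret $\Lambda$, suppose that infected people keep their types and that each makes $v$ visits on average while infectious. In the usual branching model of an early outbreak, generation $n$ has mean size $v^n\langle1,K^n1\rangle$, and the threshold for growth is $v\Lambda=1$ (Diekmann et al. 1990). If types are independent of the overlaps, then $\Lambda=R_0^{\mathsf{sys}}$.

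### 3.2 Model Implications: Comparing the $R_0^{\mathsf{sys}}$ and $\Lambda$ metrics

In Section 5.2 of Kang et al., high-risk ($\mathsf H$) and low-risk ($\mathsf L$) customers each arrive at rate 1.5. The service rate is $\mu=4$ and the transmission rate is $\alpha=0.5$. Under FCFS, $\Lambda=R_0^{\mathsf{sys}}=2$.

Now give type $\mathsf H$ preemptive priority, with FCFS within each type. A type-$\mathsf L$ arrival finds a type-$\mathsf L$ customer in position $i$ of the service order with probability $\rho^i-\rho_{\mathsf H}^i$, where $\rho=3/4$ and $\rho_{\mathsf H}=3/8$. Their overlap is a sum of $i$ independent type-$\mathsf H$ busy periods, each with Laplace transform $\beta=2-2/\sqrt3$ at $\alpha$. Hence

$$\Lambda\ge\frac{Q(1_{\mathsf L},1_{\mathsf L})}{\|1_{\mathsf L}\|^2}=2\sum_{i\ge1}(\rho^i-\rho_{\mathsf H}^i)(1-\beta^i)=2\sqrt3-\frac65>2.26.$$

Transmission among low-risk customers alone thus grows faster than transmission in the whole population did under FCFS.

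(Combining this calculation with $Q(1_{\mathsf H},1_{\mathsf H})=0.1$, the total $R_0^{\mathsf{sys}}=1.782$ and the symmetry of $Q$ gives $\Lambda\approx2.40$. It also gives $(R_0^{H},R_0^{L})\approx(0.375,1.407)$, which differs from the split printed in the arXiv version of Kang et al. We do not use that split.)

## 4. Analytic Methodology and the Lower Bound

Let $B(y)$ be the length of a busy period started by $y$ units of work, so that $B(y)\ge y$ and $\mathbb E[B(y)]=y/(1-\rho)$. Define

$$U(y)=\mathbb E[F(B(y))],\qquad u(x)=\mathbb E[U(S)\mid X=x],\qquad h(x)=\frac{\lambda m(x)}{1-\rho}.$$

The process $B$ has stationary independent increments and $F$ is concave, so $U$ is nondecreasing and concave. It is continuous with $U(0)=0$, and is therefore subadditive. Also $F\le U\le1$.

### 4.1 Finding $\Lambda$ under PLCFS

**Proposition 1.** *Under PLCFS, $R_0^{\mathsf{sys}}=2\langle h,1\rangle\langle u,1\rangle$ and*

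$$\Lambda^{\mathsf{PLCFS}}=\langle h,u\rangle+\|h\|\|u\|\le2\|h\|\|u\|.$$

*Proof of Proposition 1.* An arrival leaves before every customer it finds, so its overlap with each of them is its own sojourn time $B(S_0)$. Its type and sojourn time are independent of the customers found. By PASTA and Little's law, the sum of $k(X_j)$ over those customers has mean $\langle h,k\rangle$. Thus $Q^{\mathbf B}(g,k)=\langle u,g\rangle\langle h,k\rangle$.

By (3), $Kk=u\langle h,k\rangle+h\langle u,k\rangle$. This operator vanishes on the orthogonal complement of $h$ and $u$, and it multiplies $h/\|h\|\pm u/\|u\|$ by $\langle h,u\rangle\pm\|h\|\|u\|$. $\square$

### 4.2 Two workload inequalities

Let $\omega$ be the set of all customers who arrived before time 0, viewed as a Poisson process of points $(A_i,S_i)$. For a set $\zeta$ of such points and $0<s\le\infty$, let

$$V_s(\zeta)=\sup_{0\le r\le s}Z_\zeta(r),\qquad Z_\zeta(r)=\sum_{i\in\zeta:\,A_i\le r}S_i-r,$$

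where $r$ is finite. The server does at most $r$ units of work during $[-r,0]$. So under every policy, on every sample path, and for every $\zeta\subseteq\omega$,

$$\sum_{i\in\zeta:\,A_i\le s}Y_i\ge V_s(\zeta).\tag{4}$$

By the Pollaczek–Khinchine formula, as $\ell\to\infty$, $\mathbb E[V_\ell(\omega)]$ increases to

$$\bar w=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}.$$

The first inequality bounds the work held by customers who are not individually needed to produce a given recent backlog.

**Proposition 2.** *Under every policy, for all finite $s>0$ and $v\ge0$,*

$$\mathbb E\sum_{i\in\omega}Y_i\,I\{V_s(\omega\setminus i)>v\}\ge\bar w\;\mathbb P(V_s(\omega)>v).$$

*Proof of Proposition 2.* Fix a finite $\ell\ge s$ and restrict $\omega$ to ages at most $\ell$. It is then a Poisson process with a finite intensity measure $M$. Let $\mathcal E=\{\zeta:V_s(\zeta)>v\}$, a family that is closed under adding points. Put

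$$\omega^\circ=\{z\in\omega:\ \omega\setminus z\in\mathcal E\}.$$

By (4), it suffices to prove

$$\mathbb E[V_\ell(\omega^\circ)]\ge\mathbb P(\omega\in\mathcal E)\,\mathbb E[V_\ell(\omega)]\tag{5}$$

and then let $\ell\to\infty$.

For a point $z=(a,y)$, let $D_z(\zeta)=V_\ell(\zeta\cup z)-V_\ell(\zeta)$. Adding $z$ raises $Z_\zeta(r)$ by $y$ exactly when $r\ge a$. Hence

$$D_z(\zeta)=(y-G^+)^+,\qquad G=\sup_{0\le r<a}\ \inf_{a\le r'\le\ell}\big(Z_\zeta(r)-Z_\zeta(r')\big).$$

Adding points to $\zeta$ can only decrease each difference $Z_\zeta(r)-Z_\zeta(r')$. So $D_z(\zeta)$ is nondecreasing in $\zeta$, and $0\le D_z\le y$.

Let $\omega'$ be an independent copy of $\omega$. Give every point of $\omega$ and $\omega'$ an independent uniform label in $[0,1]$. Let $\zeta_t$ consist of the points of $\omega^\circ$ with label below $t$ and the points of $\omega'$ with label above $t$. As $t$ runs from 0 to 1, $\zeta_t$ changes from $\omega'$ to $\omega^\circ$ one point at a time. Note that $\omega^\circ$ is empty when $\omega\notin\mathcal E$. Writing $t(z)$ for the label of $z$ and telescoping, we obtain

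$$V_\ell(\omega^\circ)-I\{\omega\in\mathcal E\}V_\ell(\omega')=\sum_{z\in\omega}I\{\omega\setminus z\in\mathcal E\}D_z(\zeta_{t(z)})-I\{\omega\in\mathcal E\}\sum_{z\in\omega'}D_z(\zeta_{t(z)}).$$

Both sums are integrable, because $D_z\le y$.

The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that $\mathbb E\sum_{z\in\omega}\varphi(z,\omega\setminus z)=\int\mathbb E[\varphi(z,\omega)]\,M(dz)$ for $\varphi\ge0$. Applying it to each labeled process shows that the right side above has mean

$$\int_0^1\!\!\int\mathbb E\Big[I\{\omega\in\mathcal E\}\big(D_z(\zeta_t^z)-D_z(\zeta_t)\big)\Big]M(dz)\,dt.$$

Here $\zeta_t^z$ is defined like $\zeta_t$, with $\omega^\circ$ replaced by $\{z'\in\omega:(\omega\cup z)\setminus z'\in\mathcal E\}$. This set contains $\omega^\circ$. Hence $\zeta_t^z\supseteq\zeta_t$, and the integrand is nonnegative. Since $\omega'$ is independent of $\omega$, this proves (5). $\square$

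The second inequality shows that the recent backlog is substantial.

**Proposition 3.** *Let $J=\iint\mathbb P(S>y+z)\,dU(y)\,dU(z)$. Then*

$$\int\mathbb E[U(V_s(\omega))]\,\xi(ds)\ge\frac{\lambda J}2.$$

*Proof of Proposition 3.* Let $U_s(y)=\mathbb E[\min(B(y),s)]$, so that $U=\int U_s\,\xi(ds)$ by (1). In Appendix A we prove that, for all $s,t>0$,

$$\mathbb E[U_t(V_s(\omega))]+\mathbb E[U_s(V_t(\omega))]\ge\lambda\iint\mathbb P(S>y+z)\,dU_s(y)\,dU_t(z).\tag{6}$$

Integrating against $\xi(ds)\,\xi(dt)$ gives the claim. $\square$

### 4.3 Bounding $\Lambda$ under every admissible policy

The following is our main result.

**Proposition 4.** *Suppose that $\rho<1$, $\mathbb E[S^2]<\infty$, and $F$ is concave with $F(0)=0$. Let $\kappa=1/8$ in general and $\kappa=1/2$ in case (M). Every admissible policy satisfies*

$$Q(m,u)\ge\kappa\|m\|\|h\|\|u\|^2,\tag{7}$$

*and therefore $\Lambda\ge\kappa\|h\|\|u\|$. In particular,*

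$$\Lambda\ge\tfrac1{16}\Lambda^{\mathsf{PLCFS}}\ \text{ in general},\qquad\Lambda\ge\tfrac14\Lambda^{\mathsf{PLCFS}}\ \text{ in case (M)}.$$

*Proof of Proposition 4.* By admissibility, for distinct $i,j\in\mathcal N$, the conditional mean of $Y_iU(Y_j)$ is at most $m(X_i)u(X_j)$. Also $f(\min(A_i,A_j))\ge f(A_j)$. So (2) and (1) give

$$\lambda Q(m,u)\ge\int\mathbb E\Big[\sum_{i\in\omega}Y_i\sum_{j\ne i:\,A_j\le s}U(Y_j)\Big]\xi(ds).$$

By subadditivity and (4), the inner sum is at least

$$U(V_s(\omega\setminus i))=\int I\{V_s(\omega\setminus i)>v\}\,dU(v).$$

Applying Proposition 2 for each $s$ and $v$, and then Proposition 3, yields

$$Q(m,u)\ge\frac{\bar w}{\lambda}\int\mathbb E[U(V_s(\omega))]\,\xi(ds)\ge\frac{\bar wJ}{2}.$$

In general, Jensen's inequality gives $\mathbb E[S^2]\ge\|m\|^2$, so $\bar w\ge\|m\|\|h\|/2$. Subadditivity and Jensen's inequality also give

$$J=\mathbb E\int_0^SU(S-y)\,dU(y)\ge\mathbb E\int_0^S\big(U(S)-U(y)\big)\,dU(y)=\frac{\mathbb E[U(S)^2]}2\ge\frac{\|u\|^2}2.$$

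In case (M), $\mathbb E[S^2]=2\|m\|^2$, so $\bar w=\|m\|\|h\|$. Moreover,

$$J=\mathbb E\Big[\Big(\int e^{-y/m(X)}\,dU(y)\Big)^2\Big]=\|u\|^2.$$

This proves (7) in both cases. The remaining claims follow from $Q(m,u)\le\Lambda\|m\|\|u\|$ and Proposition 1. $\square$

Neither constant can be reduced by a factor of more than about 3.08.

**Proposition 5.** *Even with two types and exponential $F$, the constant 16 cannot be replaced by a number below $3\sqrt3$ in case (D), and the constant 4 cannot be replaced by a number below $3\sqrt3/4$ in case (M).*

The proof uses the priority policies of the next section and is given in Appendix B.

## 5. Interventions

In this section we fix $F$ and the law of $(X,S)$, and let $\rho\uparrow1$ by increasing $\lambda$.

In a **two-level policy**, each type-$x$ arrival is independently *deferred* with probability $d(x)$. All other arrivals are *priority* customers and preempt the deferred ones. The server never idles while work is present. Deferred customers are served in FCFS or PLCFS order. Priority customers are served by a non-anticipating rule that uses only fresh randomness and information about the priority customers in their current busy period. Define

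$$\tilde u(x)=\mathbb E^0[F(T_0)I\{\text{priority}\}\mid X_0=x]+d(x),\qquad\tilde h(x)=\lambda\mathbb E^0[T_0I\{\text{deferred}\}\mid X_0=x].$$

**Proposition 6.** *Suppose there are finitely many types, and fix $d$ with $\mathbb E[d(X)]>0$. As $\rho\uparrow1$, uniformly over two-level policies and over $0\le g,k\le1$,*

$$Q^{\mathbf B}(g,k)\le\langle\tilde u,g\rangle\langle\tilde h,k\rangle+O(1).\tag{8}$$

*Consequently,*

$$\Lambda\le\langle\tilde h,\tilde u\rangle+\|\tilde h\|\|\tilde u\|+O(1),\qquad R_0^{\mathsf{sys}}\le2\langle\tilde h,1\rangle\langle\tilde u,1\rangle+O(1).$$

*Proof of Proposition 6.* Let $C$ be the mean number of customers, of either level, who have arrived during the priority busy period in progress at time 0. We count none if there is no such period. The priority load stays bounded away from 1. So the length of a priority busy period and its number of arrivals have bounded second moments, and $C=O(1)$.

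By PASTA and Little's law, the sum of $k(X_j)$ over the deferred customers found by an arrival has mean $\langle\tilde h,k\rangle$. Since $F\le1$, deferred arrivals contribute at most $\langle d,g\rangle\langle\tilde h,k\rangle+C$ to $Q^{\mathbf B}(g,k)$.

Now consider a priority arrival, and the deferred customers who were present when its priority busy period began. It overlaps each of them for exactly $T_0$. They are independent of that busy period, and hence of $(X_0,T_0)$. The sum of $k(X_j)$ over them has mean between $\langle\tilde h,k\rangle-C$ and $\langle\tilde h,k\rangle$. The other customers found number at most $C$ on average. So the contribution of priority arrivals differs from $\langle\tilde u-d,g\rangle\langle\tilde h,k\rangle$ by at most $C$.

This proves (8). The consequences follow from (3) and the eigenvalue calculation in Proposition 1. $\square$

### 5.1 Intervention 1: Prioritizing High-Risk Customers

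Consider the M/M/1 model of Kang et al., with class proportions $q_{\mathsf H},q_{\mathsf L}>0$, exponential $F$, and $\eta=\alpha/\mu$. By their Proposition 2, FCFS has $(1-\rho)\Lambda=(1-\rho)R_0^{\mathsf{sys}}\to2$.

**Corollary 1.** *In this model, give type $\mathsf H$ preemptive priority and use FCFS within each type. Let $b=\eta/(\eta+q_{\mathsf L})$. As $\rho\uparrow1$,*

$$(1-\rho)R_0^{\mathsf{sys}}\to2(q_{\mathsf L}+q_{\mathsf H}b)<2,\qquad(1-\rho)\Lambda\to1+\sqrt{1+q_{\mathsf H}b^2/q_{\mathsf L}}>2.$$

*If $\eta=q_{\mathsf L}^{5/4}$ and $q_{\mathsf L}\downarrow0$, the first limit tends to 0 and the second to infinity.*

*Proof of Corollary 1.* This is a two-level policy with $d=1_{\mathsf L}$. A deferred arrival overlaps the $i$-th deferred customer in line for at least an $\operatorname{Erlang}(i,\mu)$ time. Bounding $F$ by 1 in the proof of (8) therefore loses at most $\sum_{i\ge1}(1+\eta)^{-i}=1/\eta$. So (8) is an equality up to $O(1)$.

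The mean number of type-$\mathsf L$ customers is $\rho/(1-\rho)-O(1)$, so $(1-\rho)\tilde h\to1_{\mathsf L}/q_{\mathsf L}$. Type-$\mathsf H$ sojourns are exponential with rate $\mu-\lambda q_{\mathsf H}$, so $\tilde u(\mathsf H)\to b$, while $\tilde u(\mathsf L)=1$. Substituting gives both limits. For the last claim, note that $b\sim q_{\mathsf L}^{1/4}$. $\square$

### 5.2 Intervention 2: Prioritizing Short Visits

Serving short requirements first keeps the queue small, and can lower $R_0^{\mathsf{sys}}$ by an unbounded factor relative to PLCFS. Proposition 4 shows what any such gain must cost.

**Corollary 2.** *Under the assumptions of Proposition 4, let $\rho\ge1/2$ and $c=\mathbb E[S]\,(\mathbb E[F(S)])^2/16$. Every admissible policy satisfies, for all $t\ge0$,*

$$t\,R_0^{\mathsf{sys}}+\|(m-t)^+\|\,\Lambda\ge\frac c{1-\rho}.\tag{9}$$

*In particular, if the ratio of $R_0^{\mathsf{sys}}$ to its PLCFS value tends to 0 as $\rho\uparrow1$, then $\Lambda/\Lambda^{\mathsf{PLCFS}}\to\infty$.*

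*Proof of Corollary 2.* Since $m\le t+(m-t)^+$ and $u\le1$, the left side of (9) is at least $Q(m,u)$. Now apply (7), using $\|u\|\ge\mathbb E[F(S)]$ and $\lambda\|m\|^2\ge\rho\mathbb E[S]$.

Under PLCFS both metrics are $O(1/(1-\rho))$. The hypothesis of the last claim thus gives $(1-\rho)R_0^{\mathsf{sys}}\to0$. Since $\|(m-t)^+\|\to0$ as $t\to\infty$, (9) forces $(1-\rho)\Lambda\to\infty$. $\square$

For example, let $S=X\sim\operatorname{Exp}(1)$, which falls under case (D). Here $\|(m-t)^+\|=\sqrt2e^{-t/2}$. Writing $r=(1-\rho)R_0^{\mathsf{sys}}$ and taking $t=c/(2r)$ gives

$$(1-\rho)\Lambda\ge\frac c{2\sqrt2}\,e^{c/(4r)}.$$

Under shortest-remaining-processing-time (SRPT) scheduling, the mean number in this queue is of order $1/\big((1-\rho)\log\frac1{1-\rho}\big)$ (Bansal 2005). By (3) and PASTA, $R_0^{\mathsf{sys}}$ is at most twice that number. So SRPT gains at least a logarithmic factor over PLCFS in $R_0^{\mathsf{sys}}$, and loses a positive power of $1/(1-\rho)$ in $\Lambda$.

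The exponential dependence on $1/r$ has the right form. Defer the customers with $x>t$, and use FCFS at both levels. A deferred type-$x$ customer has mean sojourn time $(x+\bar w)/(1-\rho')$, where the priority load $\rho'$ tends to $1-(1+t)e^{-t}$. Thus $n(x)=\lambda\mathbb E^0[T_0\mid X_0=x]$ satisfies $(1-\rho)n\to I\{x>t\}e^t/(1+t)$ in norm. By PASTA, $Q^{\mathbf B}(g,k)\le\langle1,g\rangle\langle n,k\rangle$. Therefore

$$r\le\frac2{1+t}+o(1),\qquad(1-\rho)\Lambda\le\frac{2e^{t/2}}{1+t}+o(1).$$

### 5.3 Intervention 3: Optimal Scheduling in Heavy Traffic

Consider case (M) with finitely many types, each of positive probability, and $F(t)=1-e^{-\alpha t}$. Choose units so that $\mathbb E[S]=1$ and $\lambda=\rho$.

Given $g\ge0$, assign customer $j$ the index

$$\iota_j=\frac{g(X_j)}{m(X_j)}\,\alpha e^{-\alpha A_j},$$

and let $\omega_y=\{j\in\omega:\iota_j>y\}$. Define

$$\Phi(g)=\int_0^\infty\mathbb E[V_\infty(\omega_y)]\,dy,\qquad\text{evaluated at arrival rate }1.$$

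Bounding $V_\infty(\omega_y)$ by the total requirement of $\omega_y$ gives $\Phi(g)\le\langle1,g\rangle$. Define the closed convex sets

$$\mathcal H=\{\bar h\ge0:\langle\bar h,m\rangle=\|m\|^2\},\qquad\mathcal U=\{\bar u\ge0:\langle\bar u,g\rangle\ge\Phi(g)\text{ for all }g\ge0\}.$$

**Proposition 7.** *In this setting, with infima taken over admissible policies,*

$$\lim_{\rho\uparrow1}(1-\rho)\inf\Lambda=\min_{\bar h\in\mathcal H,\ \bar u\in\mathcal U}\big\{\langle\bar h,\bar u\rangle+\|\bar h\|\|\bar u\|\big\},$$

$$\lim_{\rho\uparrow1}(1-\rho)\inf R_0^{\mathsf{sys}}=\frac{2\|m\|^2\Phi(1)}{\max_xm(x)}.$$

*Each value is approached by two-level policies.*

*Proof of Proposition 7.*

**Step 1: Index rules.** Campbell's formula, admissibility and (4) give

$$\rho\,\mathbb E^0[g(X_0)F(T_0)]=\mathbb E\sum_{j\in\mathcal N}g(X_j)f(A_j)\ge\mathbb E\sum_j\iota_jY_j\ge\int_0^\infty\mathbb E[V_\infty(\omega_y)]\,dy.\tag{10}$$

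The *$g$-index rule* serves the customer of largest current index, breaking ties in favor of later arrivals. Under this rule both inequalities are equalities. The first is an equality by memorylessness. For the second, the order of two indices never changes over time, so the customers in $\omega_y$ have always had priority over the rest of $\omega$.

By thinning and monotone convergence, the last integral increases to $\Phi(g)$ as $\rho\uparrow1$. Consider the vector $x\mapsto\mathbb E^0[F(T_0)\mid X_0=x]$ under the $g$-index rule, and take any limit point as $\rho\uparrow1$. It lies in $\mathcal U$, because (10) holds for every nonnegative weight function. Its inner product with $g$ is $\Phi(g)$. Together with an elementary minimization over $\mathcal H$, this gives

$$\min_{\bar u\in\mathcal U}\langle\bar u,g\rangle=\Phi(g),\qquad\min_{\bar h\in\mathcal H}\langle\bar h,g\rangle=\|m\|^2\min_x\frac{g(x)}{m(x)}.\tag{11}$$

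**Step 2: Lower bounds.** In (2), keep only the pairs with one age at most $\ell$ and the other above $\ell$. Admissibility gives

$$\rho\,Q(g,g)\ge2\min_x\frac{g(x)}{m(x)}\ \mathbb E\Big[\sum_{A_j\le\ell}\iota_jY_j\sum_{A_i>\ell}Y_i\Big].$$

By (4), the two sums are at least $\int_0^\infty V_\ell(\omega_y)\,dy$ and $V_\infty(\{i:A_i>\ell\})$, respectively. These bounds depend on disjoint parts of the input, so they are independent. The second has mean at least $\bar w-\ell$, and $(1-\rho)\bar w\to\|m\|^2$. Letting $\rho\uparrow1$ and then $\ell\to\infty$, and using (11), we obtain

$$\liminf_{\rho\uparrow1}(1-\rho)\inf Q(g,g)\ge2\min_{\bar h\in\mathcal H}\langle\bar h,g\rangle\,\min_{\bar u\in\mathcal U}\langle\bar u,g\rangle.\tag{12}$$

Taking $g=1$ gives the lower bound for $R_0^{\mathsf{sys}}$.

For $\Lambda$, let $(\bar h,\bar u)$ attain the stated minimum. A minimizer exists because $\mathcal H$ is compact and excludes 0, and $\mathcal U$ is closed and nonempty. Also $\bar u\ne0$, since $\Phi(1)>0$. Put

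$$g=\frac{\bar h}{\|\bar h\|}+\frac{\bar u}{\|\bar u\|},\qquad\chi=\frac{\langle\bar h,\bar u\rangle}{\|\bar h\|\|\bar u\|}.$$

The gradients of the objective in $\bar h$ and $\bar u$ are $\|\bar u\|g$ and $\|\bar h\|g$. Since both sets are convex, first-order optimality shows that $\bar h$ and $\bar u$ attain the two minima in (12). The right side of (12) is therefore $2\|\bar h\|\|\bar u\|(1+\chi)^2$. Dividing by $\|g\|^2=2(1+\chi)$ gives the lower bound for $\Lambda$.

**Step 3: Matching policies.** Fix any $\bar h\in\mathcal H$, any $\bar u\in\mathcal U$, and a small $\delta>0$. Defer with probability $d=\delta\bar h$, and serve the deferred customers by PLCFS.

The priority load is $\rho(1-\delta\|m\|^2)$. By the Pollaczek–Khinchine formula, the mean priority workload is at most $1/\delta$. A deferred customer stays for a busy period started by its own requirement plus the priority workload it finds. Thus

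$$(1-\rho)\tilde h\le(1+\delta m)\bar h.$$

Let $u^g$ be the value of $\tilde u-d$ when the priority customers follow the $g$-index rule. These customers form a thinning of the rate-1 input. The equality case of (10), applied to their queue, gives

$$\rho\langle u^g,g\rangle\le\Phi(g)\le\langle\bar u,g\rangle.$$

It follows that some convex combination of the vectors $u^g$ is coordinatewise below $\bar u/\rho+\delta$. Otherwise, a separating hyperplane would give a nonzero $g\ge0$ with $\langle u^g,g\rangle\ge\langle\bar u/\rho+\delta,g\rangle$, contradicting the last display.

We implement this combination by drawing an index rule independently for each priority busy period. These periods are the same under every rule, so

$$\tilde u\le\bar u/\rho+\delta+\delta\bar h.$$

Apply Proposition 6, let $\rho\uparrow1$, and then let $\delta\downarrow0$. The upper limits of the two scaled infima are at most $\langle\bar h,\bar u\rangle+\|\bar h\|\|\bar u\|$ and $2\langle\bar h,1\rangle\langle\bar u,1\rangle$. Minimizing each, with (11) for the second, completes the proof. $\square$

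When all types have the same mean requirement, as in Kang et al., the $1$-index rule is PLCFS, under which $\Lambda=R_0^{\mathsf{sys}}$. The M/M/1 busy-period transform then shows that both limits equal $\sqrt{\eta^2+4\eta}-\eta$. The corresponding value under FCFS is 2.

## 6. Model Modifications and Concluding Remarks

### 6.1 Dropping the Assumptions

Admissibility cannot be dropped from Proposition 4. Suppose there is one type with exponential requirements, and the scheduler sees each requirement on arrival. Then $\Lambda=R_0^{\mathsf{sys}}$, and SRPT beats PLCFS by an unbounded factor, as in Section 5.2. Knowing who will be slow can therefore be very valuable when slowness is redrawn at each visit. It is worth at most a constant factor when requirements are fixed traits of the customers.

Concavity cannot be dropped either. Consider a one-type M/M/1 queue in which infection requires an overlap of at least $\tau$. As $\tau\to\infty$, $\Lambda$ decays with exponential rate $\mu-\lambda$ under FCFS. Under PLCFS it decays with the busy-period rate $(\sqrt\mu-\sqrt\lambda)^2$, which is smaller.

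### 6.2 Concluding Remarks

For a stable M/G/1 queue with finite service variance and concave dose-response, the smallest $\Lambda$ over admissible policies lies between $\frac18\|h\|\|u\|$ and $2\|h\|\|u\|$. A policy that uses no customer information meets the upper bound. When types persist across visits, a reduction in $R_0^{\mathsf{sys}}$ does not by itself show that a scheduling intervention slows an outbreak.

We have not determined the best constants in Proposition 4. They lie in $[3\sqrt3,16]$ in case (D) and in $[3\sqrt3/4,4]$ in case (M). We have also not treated multiple servers or types that visit at different frequencies.

## Appendix A. Details omitted from the proof of Proposition 3

Write $V_s=V_s(\omega)$, and let $\Delta(s,t)$ be the left side of (6) minus the right side. We show that the double Laplace transform of $\Delta$ is the transform of a nonnegative measure.

**Regularity.** Since $U_s\le s$, we have $|\Delta(s,t)|\le s+t+\lambda st$. The function $U_s(y)$ is Lipschitz with constant 1 in $s$ and constant $1/(1-\rho)$ in $y$. Also $\mathbb E|V_s-V_{s'}|\le\rho|s-s'|$. So the left side of (6) is continuous. The right side is symmetric in $s,t$ and equals $\lambda\mathbb E\int_0^SU_s(S-y)\,dU_t(y)$, so it is locally Lipschitz. Hence $\Delta$ is continuous.

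**Transforms.** Let $\phi(p)=p-\lambda(1-\mathbb E[e^{-pS}])$, and let $\psi$ be its inverse on $[0,\infty)$. We use the classical busy-period and transient-workload transforms (Dębicki and Mandjes 2015). For $a,r>0$ with $\phi(r)\ne a$,

$$\mathbb E[e^{-aB(y)}]=e^{-y\psi(a)},\qquad\int_0^\infty ae^{-as}\,\mathbb E[e^{-rV_s}]\,ds=\frac a{\psi(a)}\cdot\frac{\psi(a)-r}{a-\phi(r)}.$$

Fix distinct $a,b>0$, and put $p=\psi(a)$, $r=\psi(b)$ and $\nu(y)=\lambda\mathbb P(S>y)$. Then

$$\int_0^\infty a^2e^{-as}U_s(y)\,ds=1-e^{-py},\qquad\int_0^\infty e^{-py}\nu(y)\,dy=1-\frac ap.$$

Integrate each side of (6) against $a^2b^2e^{-as-bt}\,ds\,dt$. The first term on the left becomes

$$a\Big(1-\frac ap\cdot\frac{p-r}{a-b}\Big)=\frac ap\cdot\frac{ar-bp}{a-b}.$$

By symmetry, the whole left side becomes $\big(\frac ap+\frac br\big)\frac{ar-bp}{a-b}$. The right side becomes

$$pr\iint\nu(y+z)e^{-py-rz}\,dy\,dz=\frac{ar-bp}{p-r}.$$

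Let $\gamma(a)=a/\psi(a)^2$. The ratio of the transformed left side to the transformed right side is

$$\frac{(a/p+b/r)(p-r)}{a-b}=1+pr\,\frac{\gamma(b)-\gamma(a)}{a-b}.$$

It follows that

$$\iint e^{-as-bt}\Delta(s,t)\,ds\,dt=\Big(\frac pa\Big)^2\Big(\frac rb\Big)^2\cdot\frac{\gamma(b)-\gamma(a)}{a-b}\cdot\iint\nu(y+z)e^{-py-rz}\,dy\,dz.\tag{13}$$

**Positivity.** Call a function of $(a,b)$ a *positive transform* if it is the Laplace transform of a nonnegative measure on $[0,\infty)^2$. This class is closed under products and convergent nonnegative mixtures. It contains $e^{-py}=\mathbb E[e^{-aB(y)}]$, and likewise $e^{-rz}$. So the last factor of (13) is a positive transform.

Since $\int_0^\infty\nu=\rho<1$, the following are also positive transforms, as is $r/b$:

$$\frac pa=\sum_{n\ge0}\Big(\int_0^\infty e^{-py}\nu(y)\,dy\Big)^n,\qquad\gamma(a)=\int_0^\infty e^{-py}\Big(1-\int_0^y\nu\Big)dy.$$

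Write $\gamma(a)=\int e^{-at}\,\Gamma(dt)$ with $\Gamma\ge0$. Then

$$\frac{\gamma(b)-\gamma(a)}{a-b}=\int\Gamma(dt)\int_0^te^{-as-b(t-s)}\,ds,$$

which is again a positive transform.

Thus the right side of (13) is a positive transform. The identity extends to $a=b$ by continuity. By uniqueness of Laplace transforms, $\Delta(s,t)\,ds\,dt$ is a nonnegative measure. Since $\Delta$ is continuous, it is nonnegative everywhere, which proves (6). $\square$

## Appendix B. Proof of Proposition 5

Take $F(t)=1-e^{-\alpha t}$ and two types with $m(1)=1$ and $m(2)=3/\varepsilon$. Let their arrival rates be $\rho(1-\varepsilon)$ and $\rho\varepsilon^2/3$, so that the load is $\rho$. We let $\rho\uparrow1$ first and then $\varepsilon\downarrow0$. Writing $q_2=\mathbb P(X=2)$, we have

$$\lambda\to1,\qquad q_2m(2)\to0,\qquad q_2m(2)^2\to3,\qquad\|m\|^2\to4.$$

Moreover $(1-\rho)\bar w\to w$, where $w=2$ in case (D) and $w=4$ in case (M).

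Let $S^{(1)}$ be a type-1 requirement, and let $p>0$ solve $p-1+\mathbb E[e^{-pS^{(1)}}]=\alpha$. In the notation of Appendix A, $\psi(\alpha)\to p$, both for the full queue and for the queue of type-1 customers alone. Hence $u(1)\to u^*:=1-\mathbb E[e^{-pS^{(1)}}]$. Proposition 1 gives

$$(1-\rho)\Lambda^{\mathsf{PLCFS}}=\lambda\big(\langle m,u\rangle+\|m\|\|u\|\big)\to3u^*.$$

Now defer type 2 and serve it in FCFS order. In both cases, the mean number $n_2$ of type-2 customers is at most $\bar w/m(2)+1$. We have $\langle\tilde h,\tilde u\rangle=n_2$ and $\|\tilde h\|=n_2/\sqrt{q_2}$. If $\tilde u(1)\to\tilde u^*$, Proposition 6 therefore gives

$$\limsup\,(1-\rho)\Lambda\le\frac{w\tilde u^*}{\sqrt3}.$$

In case (M), serve type 1 by PLCFS. Then $\tilde u^*=u^*$, so the lower limit of $\Lambda^{\mathsf{PLCFS}}/\Lambda$ is at least $3\sqrt3/4$.

In case (D), serve type 1 by last-come-first-served without preemption within the type. An arrival that finds a type-1 service in progress waits for a type-1 busy period started by a uniform amount of work in $[0,1]$. The probability of finding such a service tends to 1. Hence

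$$u^*=1-e^{-p},\qquad\tilde u^*=1-e^{-\alpha}\,\frac{1-e^{-p}}p.$$

Finally let $\alpha\downarrow0$. Then $\alpha\sim p^2/2$, so $u^*\sim p$ and $\tilde u^*\sim p/2$. The lower bound $3\sqrt3\,u^*/(2\tilde u^*)$ on the ratio tends to $3\sqrt3$. $\square$
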